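# Distribution-Free Selective Tests for Multiple Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of a hypothesis that is chosen using the same sample, as when candidate models are compared with the one that appears to fit best. The usual truncated normal p-value is exact for Gaussian data. We prove that a truncated normal formula is valid for all independent data, all selection rules and all underlying tests, at every sample size. Suppose that $z$ is the z-score of a valid p-value, and that the selection survives every change to $r$ of the $n$ observations. Then

$$
\frac{2\,\Phi(-z)}{\Phi\big(-z+2r/\sqrt{n+2+\log n}\,\big)}
$$

is a valid p-value conditionally on the selection, however unlikely that selection is. No data are held out and no noise is added. Neither of the two factors 2 can be improved, and we determine the limiting worst-case error of every monotone rule based on $z$ and $r/\sqrt n$. For model comparison with bounded kernels, we obtain full-sample tests with finite-sample control of the selective error, the false positive rate and the false discovery rate. We also show that finite-sample selective validity can be had at no asymptotic cost in power.

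## 1 Introduction

Given $l$ candidate models and one sample, we wish to decide which candidates fit worse than the best. Lim, Yamada, Schölkopf and Jitkrittum [18] take the candidate with the smallest estimated discrepancy as a reference and test the others against it. Since the reference is random, they ask for control of the *selective* type-I error [11], the probability of a false rejection given the selected reference. Their test RelMulti splits the sample. Their test RelPSI uses the whole sample twice and corrects for this with the polyhedral lemma of Lee et al. [17].

The comparison problem is non-parametric, whereas the polyhedral lemma is a statement about Gaussian vectors. The central limit theorem does not close this gap, because conditioning divides the approximation error by the probability of the selection. That probability is unknown and can be exponentially small. In Section 5 we give three fixed models for which the selective type-I error of RelPSI tends to one.

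The same difficulty runs through selective inference. For non-Gaussian data, the truncated normal p-value has been justified asymptotically, either on average over selections or with an error that is useful only when the selection is not too rare [2, 24, 26]. Other asymptotic guarantees are obtained by randomizing the selection or hiding part of the sample from it [4, 20, 25]. Exact conditional tests exist when the null hypothesis determines a conditional law, as in exponential families [11], but a hypothesis of relative fit does not. The general assumption-free remedy is splitting [21]. One may also give up conditioning and ask for a marginal guarantee [16, 27]. This leaves open whether a deterministic selection that has seen all the data can be followed by a useful test that is conditionally valid without distributional assumptions.

In this work we show that it can, provided that the selection is stable on the observed sample. Call $r$ a *margin* if no change to $r$ observations alters the selection. The key fact is that a rare event in a product space has almost all its mass near its boundary. A large margin is therefore evidence that the selection was not rare, and this evidence remains valid after conditioning on the selection.

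Our main result (Theorem 3.3) turns any valid p-value into a selective one by the formula in the abstract. It assumes only independent observations. To our knowledge, it is the first general finite-sample method of this kind that uses neither a holdout nor randomization. It rests on a Gaussian isoperimetric inequality for arbitrary product measures with an asymptotically sharp constant (Theorem 3.1). Applied to model comparison, it gives a test that we call RelCert (Section 3.3). In Section 4 we show that the formula is sharp and that the cost of a small margin is unavoidable. We also construct a finite-sample valid test that agrees with RelPSI with probability tending to one.

Two ingredients have clear antecedents. The margin is the distance to instability used in differential privacy [10, 23]. Spending part of the level on a confidence bound for a nuisance parameter, here the selection probability, is the device of Berger and Boos [6]. Earlier isoperimetric results are reviewed in Section 2. All proofs are in the supplementary material.

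## 2 Background

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. All sample spaces are standard Borel. We condition only on events of positive probability.

**Discrepancies as U-statistics.** Let $P_1,\dots,P_l$ be the models and $R$ the data distribution. Let $D_s$ be the squared Maximum Mean Discrepancy (MMD, [12]) or the squared Kernel Stein Discrepancy (KSD, [9, 19]) between $P_s$ and $R$. In both cases there are symmetric functions $h_s$ and i.i.d. observations $X_1,\dots,X_n$, $n\ge2$, such that $D_s$ and its unbiased estimator are

$$
D_s=\mathbb E\,h_s(X_1,X_2),\qquad \hat D_s=\binom n2^{-1}\sum_{a<b}h_s(X_a,X_b).
$$

For KSD, $X_a$ is a data point. For MMD, it also contains one draw from each model. When comparing models, we assume that all $h_s$ take values in a common interval of known length $B$. For MMD with a kernel valued in $[0,1]$, one can take $B=4$. For KSD, it suffices that the scores, the kernel and its derivatives up to order two are bounded. The reference index $\hat J$ minimizes $\hat D_s$, with ties going to the largest index.

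**RelPSI.** Let $\Sigma$ be four times the covariance matrix of $(\mathbb E[h_s(X_1,X_2)\mid X_1])_{s\le l}$. Its plug-in estimator $\hat\Sigma$ is four times the sample covariance of the $n$ vectors $\big((n-1)^{-1}\sum_{b\ne a}h_s(X_a,X_b)\big)_{s\le l}$.

Suppose that $\hat J=j$ and that we test $D_i\le D_j$. For $s\neq j$, put $y_s=\sqrt n(\hat D_s-\hat D_j)$, and let $\gamma_s$ be the covariance of $y_i$ and $y_s$ computed from $\hat\Sigma$. The truncated normal p-value used by RelPSI can be written as

$$
p_i^{G}=\frac{\int_0^{\rho_+}e^{-uy_i-u^2\gamma_i/2}\,du}{\int_{-\rho_-}^{\rho_+}e^{-uy_i-u^2\gamma_i/2}\,du},
\qquad
\frac1{\rho_\pm}=\max_{s\ne j}\frac{(\mp\gamma_s)_+}{y_s}. \tag{1}
$$

We set $p_i^G=1$ if $\gamma_i=0$ or some $y_s=0$. Suppose that $y$ is exactly Gaussian and that its true, nonsingular covariance is used. The polyhedral lemma [17] then shows that, given $y>0$, the p-value has no atoms, and is stochastically at least uniform if $\mathbb Ey_i\le0$.

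**Isoperimetry in product spaces.** The Hamming distance between two samples is the number of positions at which they differ. Harper described the sets with the smallest Hamming neighbourhoods, for the uniform cube [13] and in the large-alphabet limit [14]. Ahlswede, Gács and Körner [1] proved a lower bound of Gaussian form, with a constant depending on the marginal distributions. Talagrand [22] gave concentration bounds for arbitrary product measures, and Bobkov [7] and Bobkov and Götze [8] gave functional inequalities of Gaussian type. We need an explicit bound that holds for all marginals and for arbitrarily small sets, and that has the sharp constant. We have not found this form in the literature, so we prove it, using induction on the coordinates as in [7, 22].

## 3 Proposal: distribution-free selective testing

**Problem (Selective testing).** *Let $X=(X_1,\dots,X_n)$ have independent coordinates, not necessarily identically distributed. A measurable rule selects $\hat S(X)$. For each possible selection $s$ we have a null hypothesis $H_s$ and a statistic $p_s(X)\in[0,1]$ that is valid in the absence of selection:*

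$$
\mathbb P(p_s\le t)\le t\quad\text{for all }t\in[0,1],\text{ whenever }H_s\text{ holds}.
$$

*The goal is a test with $\mathbb P(\text{reject}\mid \hat S=s)\le\alpha$ whenever $H_s$ holds.*

If $q=\mathbb P(\hat S=s)$ were known, rejecting when $p_s\le\alpha q$ would solve the problem. We first show that the sample carries usable information about $q$.

### 3.1 Certifying the selection

A *margin* is a measurable function $r$ with values in $\{0,1,2,\dots\}$ such that $\hat S(x')=\hat S(x)$ whenever $x'$ is within Hamming distance $r(x)$ of $x$. It need not be the largest such function, so any certified lower bound will do. Define

$$
c_n=\frac{2}{\sqrt{n+2+\log n}},\qquad \delta(X)=c_n\,r(X).
$$

**Theorem 3.1 (Gaussian isoperimetry for product measures).** *Let $\mathbb P$ be a product of $n$ probability measures, and let $m\geq 0$ be an integer. Let $A$ and $E$ be measurable sets such that $E$ contains every point within Hamming distance $m$ of $A$. Then*

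$$
\mathbb P(E)\ge\Phi\big(\Phi^{-1}(\mathbb P(A))+m\,c_n\big).
$$

Taking $E=\{\hat S=s\}$, $m=\lceil t/c_n\rceil$ and $A=E\cap\{r\ge m\}$ gives the following.

**Corollary 3.2 (Rare selections have small margins).** *If $q=\mathbb P(\hat S=s)$, then for all $t\ge0$,*

$$
\mathbb P(\hat S=s,\ \delta\ge t)\le\Phi\big(\Phi^{-1}(q)-t\big).
$$

Thus, given the selection, $\delta$ is stochastically no larger than the overshoot of a standard normal variable conditioned to lie in a tail of probability $q$.

### 3.2 A selective p-value for any selection rule

For $p\in(0,1]$ and $\delta\ge0$, let

$$
\Psi(p,\delta)=\frac{p}{\Phi(\Phi^{-1}(p)+\delta)},
$$

and define $\Psi(0,\delta)$ as the limit when $p\downarrow0$. If $p=\Phi(-z)$, this is the upper tail probability at $z$ of a standard normal variable truncated to $[z-\delta,\infty)$. It is nonincreasing in $\delta$. It is nondecreasing in $p$, because $\Phi$ is log-concave.

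**Theorem 3.3 (Distribution-free selective p-value).** *For every $n$, every product distribution, every selection rule and every margin, if $H_s$ holds then*

$$
\mathbb P\big(2\,\Psi(p_s,\delta)\le\alpha\ \big|\ \hat S=s\big)\le\alpha\qquad\text{for all }\alpha\in(0,1).
$$

The theorem places no condition on the shape or probability of the selection event. The p-value $p_s$ may come from any test and may depend on the selection statistics in any way. Inverting the test gives confidence sets with conditional coverage.

**Remark (Unbounded statistics).** If a single extreme observation can change the selection, the margin is zero. Suppose, however, that under the null the whole sample falls in a known set $\mathcal X_0$ with probability at least $1/2$. We may then compute the margin using only replacements from $\mathcal X_0$, set it to zero if some observation is outside $\mathcal X_0$, and use $\min(1,2p_s)$ in place of $p_s$. Indeed, the law of $X$ given $X\in\mathcal X_0^n$ is a product law under which this p-value is valid, and the test never rejects outside $\mathcal X_0^n$.

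### 3.3 RelCert: for controlling FPR and FDR on the full sample

We return to model comparison, where $\hat S=\hat J$. Given $\hat J=j$, the null hypothesis for candidate $i$ is $D_i\le D_j$. Let $\hat\Delta=\min_{s\ne\hat J}(\hat D_s-\hat D_{\hat J})$ be the lead of the reference over the runner-up. RelCert computes

$$
r=\Big(\Big\lceil\frac{n\hat\Delta}{4B}\Big\rceil-1\Big)_+,
\qquad
p_i=\exp\Big(-\frac{\lfloor n/2\rfloor(\hat D_i-\hat D_{\hat J})^2}{2B^2}\Big), \tag{2}
$$

and declares candidate $i\ne\hat J$ worse if $2\Psi(p_i,c_nr)\le\alpha$.

As in [18], the false positive rate (FPR) is the expected fraction of the best models that are declared worse. The false discovery rate (FDR) is the expected fraction of best models among those declared worse. The true positive rate (TPR) is the expected fraction of the worse models that are declared worse.

**Theorem 3.4 (Guarantees of RelCert).** *The following hold for all $n\ge2$, $l\ge2$ and $R$.*

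1. *If $D_i\le D_j$, then $\mathbb P(i\text{ is declared worse}\mid\hat J=j)\le\alpha$. Hence $\mathrm{FPR}\le\alpha$.*
2. *The Benjamini–Yekutieli procedure [5], applied at level $\alpha$ to the values $2\Psi(p_i,c_nr)$, has $\mathrm{FDR}\le\alpha$, also conditionally on $\hat J$.*
3. *Put $L=\log(2/\alpha)$. RelCert declares $i$ worse whenever $r\ge1$ and*

$$
\hat D_i-\hat D_{\hat J}\ \ge\ B\max\Big\{5\sqrt{L/n},\ 6L/r\Big\}. \tag{3}
$$

The models need not differ from each other or from $R$, and $\Sigma$ may be singular. The threshold (3) involves $l$ only through the observed margin. For a fixed problem with $\Sigma$ positive definite, asymptotic normality gives $r\to\infty$ in probability, even if several models are tied for best. The TPR then tends to one. Parts 1 and 2 remain true if $p_i$ is replaced by any other valid pairwise p-value.

## 4 Performance analysis

We first ask how much can be extracted from a p-value and a margin. A *monotone rule* is a set $\Omega\subset[0,1]\times[0,\infty)$ such that, if $(p,\delta)\in\Omega$, $p'\le p$ and $\delta'\ge\delta$, then $(p',\delta')\in\Omega$. It rejects when $(p_s,\delta)\in\Omega$. Let $e_n(\Omega)$ be the supremum of its selective type-I error over all instances of the Problem with $n$ observations, and over all margins.

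For $q\in(0,1)$ and $\alpha\in(0,1]$, define the curve

$$
\Gamma(q,\alpha)=\Big\{\big(qv,\ \Phi^{-1}(q)-\Phi^{-1}(q(\alpha-v))\big):0<v<\alpha\Big\}.
$$

**Theorem 4.1 (Worst-case error of every monotone rule).** *Let*

$$
e(\Omega)=\sup\{\alpha:\Gamma(q,\alpha)\subset\Omega\text{ for some }q\in(0,1)\},\qquad\sup\emptyset=0.
$$

*Then $e_n(\Omega)\le e(\Omega)$ for every $n$, and $e_n(\Omega)\to e(\Omega)$.*

**Corollary 4.2 (Both constants are sharp).** *Let $\pi(p,\delta)\geq 0$ be nondecreasing in $p$ and nonincreasing in $\delta$. Suppose that it is a valid selective p-value in all instances with $n$ sufficiently large. Then $\pi(p,\delta)\ge\Psi(p,\delta)$ for all $p\in(0,1)$ and $\delta\geq 0$. Moreover:*

1. *$K\Psi(p,\lambda\delta)$ is not valid for any $\lambda>1$ and $K>0$.*
2. *$K\Psi(p,\delta)$ is not valid for any $K\in(0,2)$.*

These results concern tests that see only $p_s$ and $\delta$. The next shows that the term $1/r$ in (3) cannot be avoided in general, even by a test that uses the whole sample.

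**Proposition 4.3 (The cost of a small margin).** *There are constants $c,C>0$ and three models, compared by MMD with a Gaussian kernel, with the following property. Whenever $n^{-1/2}\le b\le1/20$ and $0<\eta\le1/2$, there is a data distribution such that:*

1. *$D_2-D_1=c\eta b$.*
2. *$\mathbb P(n\hat\Delta\le t/b\mid\hat J=1)\le Ct$ for all $t>0$.*
3. *Every test of $D_2\le D_1$ that has selective level $\alpha$ for all data distributions rejects with probability at most $\alpha+5\eta$ given $\hat J=1$.*

In words, a lead worth about $1/b$ observations does not in general allow one to detect a difference much smaller than $b$.

RelCert measures the lead against the range $B$, while RelPSI measures it against estimated covariances. RelCert can therefore be much more conservative when the variances are small. Corollary 3.2 also provides a way to remove this loss asymptotically. It converts an additive error bound, of the kind proved in [2], into a conditional one.

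**Lemma 4.4 (From additive to conditional validity).** *Let $E=\{\hat S=s\}$, $\alpha\in(0,1)$ and $0<\varepsilon<\alpha^2$. Suppose that a rejection event $T$ satisfies*

$$
\mathbb P(T\cap E)\le(\alpha-\sqrt\varepsilon)\,\mathbb P(E)+\varepsilon .
$$

*Put $t_\varepsilon=\Phi^{-1}(\sqrt\varepsilon)-\Phi^{-1}(\alpha\sqrt\varepsilon)$. Then $\mathbb P(T\cap\{\delta\ge t_\varepsilon\}\mid E)\le\alpha$. Moreover, $t_\varepsilon\to0$ as $\varepsilon\to0$.*

**Theorem 4.5 (Finite-sample validity at no asymptotic cost).** *Fix $l$, $B$ and $\alpha\in(0,1)$. There are nonrandomized tests, using the full-sample reference $\hat J$, with the following two properties.*

1. *Their selective type-I error is at most $\alpha$ for every $n$ and every problem.*
2. *Consider any sequence of problems with $n\to\infty$ in which the smallest eigenvalue of $\Sigma$ is bounded away from zero. With probability tending to one, all their decisions agree with those of RelPSI.*

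In particular, their TPR differs from that of RelPSI by $o(1)$, including under local alternatives and ties. Unlike Theorems 3.3 and 3.4, this is an existence result. The construction uses a sequence of worst-case normal approximation errors, which we do not evaluate.

## 5 Examples

Both examples are analytical.

**1. A leaderboard.** Suppose that classifiers are compared by their errors on $n=10{,}000$ i.i.d. test points, and that the winner makes 100 fewer errors than the runner-up. Changing one test point alters a lead by at most 2. Hence $r=49$ is a margin, and $\delta\approx0.98$. Suppose that the exact sign test of some candidate against the winner gives $p=\Phi(-5)$. Theorem 3.3 gives the selective p-value $2\Phi(-5)/\Phi(-4.02)\approx0.02$. It is valid whatever the number of classifiers and the dependence between their errors.

**2. A failure of the Gaussian approximation.** Some modification of RelPSI is necessary in Theorem 4.5.

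**Proposition 5.1.** *There are three fixed models and a fixed data distribution, compared by MMD with a Gaussian kernel, such that $D_2=D_1$ and*

$$
\mathbb P(p_2^G\le\alpha\mid\hat J=1)\to1\qquad\text{for every }\alpha\in(0,1).
$$

The selection in this example is exponentially rare. The proposition therefore concerns the conditional guarantee, and does not contradict the asymptotic FPR control of RelPSI.

---

# Supplementary

## A The isoperimetric inequality

We begin with a lemma on normal mixtures. The comparison in its proof is the one-dimensional case of the Bakry–Ledoux inequality [3], which we include for completeness.

**Lemma A.1.** *Let $U$ take values in an interval of length $a<2$, and put $F(t)=\mathbb E\,\Phi(t+U)$. Then*

$$
(\Phi^{-1}\circ F)'\ge\kappa:=\sqrt{1-a^2/4}.
$$

*Proof.* The density of $F$ is $f(t)=\varphi(t)\,\mathbb E\,e^{-tU-U^2/2}$. Hence $(\log f)''(t)+1$ is the variance of $U$ under a tilted law. This variance is at most $a^2/4$, so $(\log f)''\le-\kappa^2$.

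On $(0,1)$, put $J=f\circ F^{-1}$ and $I=\varphi\circ\Phi^{-1}$. Both are smooth and positive, and both tend to zero at the endpoints. Differentiation gives

$$
JJ''=(\log f)''\circ F^{-1}\le-\kappa^2,\qquad II''=-1 .
$$

If $\kappa I-J$ were positive somewhere, it would have a positive interior maximum. At that point

$$
(\kappa I-J)''\ge-\frac{\kappa}{I}+\frac{\kappa^2}{J}=\frac{\kappa(\kappa I-J)}{IJ}>0,
$$

which is impossible. So $J\ge\kappa I$, and $(\Phi^{-1}\circ F)'=J(F)/I(F)\ge\kappa$. ∎

*Proof of Theorem 3.1.* Define $a_1=\sqrt2$ and $a_{n+1}=a_n\sqrt{1-a_n^2/4}$. We first prove the case $m=1$, with $a_n$ in place of $c_n$, by induction on $n$.

For $n=1$, either $A$ is empty or $E$ is the whole space, and the claim holds.

Assume the claim for $n$, write $a=a_n$, and consider $n+1$ coordinates. Let $Q$ be the law of the first $n$ coordinates, and let $A_x,E_x$ be the sections at $X_{n+1}=x$. Put

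$$
w(x)=\Phi^{-1}(Q(A_x)),\qquad M=\sup_x w(x).
$$

The set $E_x$ contains the 1-neighbourhood of $A_x$. It also contains $A_{x'}$ for every $x'$, since the last coordinate may be changed. The induction hypothesis therefore gives

$$
Q(E_x)\ge\Phi\big(\max\{w(x)+a,\ M\}\big). \tag{4}
$$

If $M=-\infty$, then $\mathbb P(A)=0$. If $M=\infty$, then $\mathbb P(E)=1$. The claim holds in both cases.

Otherwise let $U=\max\{w(X_{n+1}),M-a\}$, which takes values in $[M-a,M]$, and let $F$ be as in Lemma A.1. By Fubini's theorem and (4),

$$
\mathbb P(A)\le\mathbb E\,\Phi(U)=F(0),\qquad \mathbb P(E)\ge\mathbb E\,\Phi(U+a)=F(a).
$$

Lemma A.1 gives $\Phi^{-1}(F(a))\ge\Phi^{-1}(F(0))+a_{n+1}$, which completes the induction.

Next put $N_n=4/a_n^2$. Then $N_1=2$ and

$$
N_{n+1}=\frac{N_n^2}{N_n-1}=N_n+1+\frac1{N_n-1}.
$$

It follows that $N_n\ge n+1$, and hence that

$$
N_n\le n+1+\sum_{k=1}^{n-1}\frac1k\le n+2+\log n .
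$$

So $a_n\ge c_n$.

For general $m$, give each coordinate space a Polish topology generating its σ-field. By inner regularity, it suffices to treat compact $A$. Each Hamming neighbourhood of $A$ is then a finite union of cylinders over compact projections, so it is measurable. Applying the case $m=1$ to the successive neighbourhoods proves the theorem. ∎

## B Selective validity

*Proof of Theorem 3.3.* Let $E=\{\hat S=s\}$, $q=\mathbb P(E)$ and $\beta=\alpha/2$. Put

$$
t=\Phi^{-1}(q)-\Phi^{-1}(\beta q)\in(0,\infty].
$$

If $p_s>\beta q$ and $\delta<t$, then by monotonicity

$$
\Psi(p_s,\delta)\ge\frac{\beta q}{\Phi(\Phi^{-1}(\beta q)+\delta)}>\frac{\beta q}{q}=\beta .
$$

A rejection therefore requires $p_s\le\beta q$ or $\delta\ge t$. The first event has probability at most $\beta q$. If $q=1$, the second is empty. If $q<1$, Corollary 3.2 gives $\mathbb P(E\cap\{\delta\ge t\})\le\beta q$. Hence $\mathbb P(\{\text{reject}\}\cap E)\le2\beta q=\alpha q$. ∎

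*Proof of Theorem 3.4.* Each difference $\hat D_s-\hat D_j$ is a U-statistic whose kernel takes values in $[-B,B]$. Changing $m$ observations affects at most a fraction $2m/n$ of the pairs, so it changes the difference by at most $4Bm/n$. This is less than $\hat\Delta$ when $1\le m\le r$. So the function $r$ in (2) is a margin.

For fixed $i,j$ with $D_i\le D_j$, Hoeffding's inequality for U-statistics [15] gives

$$
\mathbb P(\hat D_i-\hat D_j\ge t)\le\exp\big(-\lfloor n/2\rfloor t^2/(2B^2)\big),\qquad t\ge0 .
$$

Thus $\exp\big(-\lfloor n/2\rfloor(\hat D_i-\hat D_j)_+^2/(2B^2)\big)$ is a valid p-value. It equals $p_i$ on $\{\hat J=j\}$, so Theorem 3.3 gives the selective bound in part 1. A best model $i$ satisfies $D_i\le D_j$ for all $j$. Averaging over $j$, and then over the best models, gives $\mathrm{FPR}\le\alpha$.

The Benjamini–Yekutieli procedure controls the FDR for valid p-values under arbitrary dependence [5]. Apply this under the law given $\hat J=j$. Every best model declared worse is a false rejection under that law, which proves part 2.

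For part 3, write $p_i=e^{-\zeta^2/2}=\Phi(-z)$ with $\zeta\geq 0$. Since $\lfloor n/2\rfloor\ge n/3$ and $c_n\ge2/\sqrt{3n}$, condition (3) implies

$$
\zeta^2\ge8L>4,\qquad \zeta\delta\ge4L .
$$

Let $H(x)=\varphi(x)/\Phi(-x)$, and recall that $x\le H(x)\le x+1$ for $x\ge0$. We have $\Phi(-1)>e^{-2}$, and the upper bound on $H$ shows that $\log\Phi(-\zeta/2)+\zeta^2/2$ increases for $\zeta\ge2$. Therefore $z\ge\zeta/2$. With $d=\min(z,\delta)$, we get $zd\ge2L$, and

$$
\Psi(p_i,\delta)=\exp\Big(-\int_{z-\delta}^zH(x)\,dx\Big)\le\exp\Big(-\int_{z-d}^zx\,dx\Big)\le e^{-zd/2}\le\frac\alpha2 .\qquad∎
$$

## C Optimality

*Proof of Theorem 4.1.* **Upper bound.** We may assume that $e(\Omega)<1$. Fix $\alpha\in(e(\Omega),1]$ and an instance in which $H_s$ holds. Let $E=\{\hat S=s\}$ and $q=\mathbb P(E)$.

Suppose first that $q<1$. Some point $(p_0,\delta_0)$ of $\Gamma(q,\alpha)$, with parameter $v$, is outside $\Omega$. By monotonicity, a rejection requires $p_s<p_0$ or $\delta>\delta_0$. Corollary 3.2 then gives

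$$
\mathbb P(\{\text{reject}\}\cap E)\le qv+q(\alpha-v)=\alpha q .
$$

Letting $\alpha\downarrow e(\Omega)$ gives the bound.

If $q=1$, the error is at most $\bar p=\sup\{p:(p,\delta)\in\Omega\text{ for some }\delta\}$. For $0<\alpha'<\bar p$, choose $(p_1,\delta_1)\in\Omega$ with $p_1>\alpha'$. Every point of $\Gamma(q',\alpha')$ has $p<p_1$ and $\delta\ge\Phi^{-1}(q')-\Phi^{-1}(\alpha')$. The last quantity exceeds $\delta_1$ for $q'$ close to 1, and then $\Gamma(q',\alpha')\subset\Omega$. Hence $\bar p\le e(\Omega)$.

**Lower bound.** Suppose that $\Gamma(q,\alpha)\subset\Omega$, and let $0<\alpha'<\alpha$. Take the $X_a$ uniform on $[0,1)$. Let $N$ count those below $1/2$, and let $F_n$ be its distribution function. Let the selection rule be the indicator of

$$
E=\{N\le s_n\},\qquad s_n=\lfloor n/2+\Phi^{-1}(q)\sqrt n/2\rfloor .
$$

Then $\mathbb P(E)\to q$, and $r=(s_n-N)_+$ is a margin.

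The fractional part $\xi$ of $2X_1$ is uniform and independent of $N$. Hence

$$
W=(1-\xi)F_n(N-1)+\xi F_n(N)
$$

is uniform. By the central limit theorem, $(2N-n)/\sqrt n-\Phi^{-1}(W)\to0$ in probability. So on $E$,

$$
\delta=\Phi^{-1}(q)-\Phi^{-1}(W)+o_P(1). \tag{5}
$$

Define $p=q\alpha'-W$ if $W<q\alpha'$, and $p=1$ otherwise. This is a valid p-value. For large $n$, the event $\{W<q\alpha'\}$ is contained in $E$. On this event, the point of $\Gamma(q,\alpha)$ with first coordinate $p$ has second coordinate

$$
\Phi^{-1}(q)-\Phi^{-1}\big(W+q(\alpha-\alpha')\big).
$$

By (5), this is less than $\delta$, except on an event whose probability tends to zero. Monotonicity then gives $(p,\delta)\in\Omega$. Thus $\liminf e_n(\Omega)\ge\alpha'$, and we let $\alpha'\uparrow\alpha$. ∎

*Proof of Corollary 4.2.* Fix $(p_0,\delta_0)$ with $p_0\in(0,1)$, and let $\Omega=\{\pi\le\pi(p_0,\delta_0)\}$. Validity and Theorem 4.1 give $e(\Omega)\le\pi(p_0,\delta_0)$. Put $q=\Phi(\Phi^{-1}(p_0)+\delta_0)$ and $\alpha=p_0/q$. All points of $\Gamma(q,\alpha)$ have $p<p_0$ and $\delta>\delta_0$, so they lie in $\Omega$. Hence $e(\Omega)\ge\alpha=\Psi(p_0,\delta_0)$.

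Part 1 follows because $\Psi(p,\lambda\delta)/\Psi(p,\delta)\to0$ as $p\to0$, for fixed $\lambda>1$ and $\delta>0$.

For part 2, let $a\to\infty$, and define $q=\Phi(-a)$ and $\alpha=\Phi(-2a)/q$. Let $(p_x,\delta_x)$ be the point of $\Gamma(q,\alpha)$ with $v=\alpha x$, for $0<x<1$. Mills' ratio gives $\Phi(-a+u/a)/\Phi(-a)\to e^u$, locally uniformly in $u$. Consequently, locally uniformly in $x\in(0,1)$,

$$
\Phi^{-1}(p_x)=-2a+\frac{\log x+o(1)}{2a},\qquad
\Phi^{-1}(p_x)+\delta_x=-a+\frac{\log\frac{x}{1-x}+o(1)}{2a}.
$$

It follows that $\Psi(p_x,\delta_x)/\alpha\to\sqrt{x(1-x)}\le1/2$, uniformly on $[1/4,4/5]$.

For $x\le1/4$, we have $\delta_x\ge a$, so

$$
\Psi(p_x,\delta_x)\le\Psi(p_{1/4},a)=\big(\tfrac12+o(1)\big)\alpha .
$$

For $x\ge4/5$, the denominator of $\Psi(p_x,\delta_x)$ increases with $x$, so

$$
\Psi(p_x,\delta_x)\le\tfrac54\Psi(p_{4/5},\delta_{4/5})=\big(\tfrac12+o(1)\big)\alpha .
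$$

Choose $\theta\in(K/2,1)$. For large $a$, the whole curve $\Gamma(q,\alpha)$ lies in $\{K\Psi\le\theta\alpha\}$. By Theorem 4.1, this test of nominal level $\theta\alpha$ has limiting worst-case error at least $\alpha$. ∎

## D Validity at no asymptotic cost

*Proof of Lemma 4.4.* Let $q=\mathbb P(E)$. If $q\ge\sqrt\varepsilon$, then

$$
\mathbb P(T\mid E)\le\alpha-\sqrt\varepsilon+\varepsilon/q\le\alpha .
$$

If $q<\sqrt\varepsilon$, we use Corollary 3.2 and the fact that $\Phi(x-t)/\Phi(x)$ is nondecreasing in $x$:

$$
\mathbb P(\delta\ge t_\varepsilon\mid E)\le\frac{\Phi(\Phi^{-1}(q)-t_\varepsilon)}{q}\le\frac{\Phi(\Phi^{-1}(\sqrt\varepsilon)-t_\varepsilon)}{\sqrt\varepsilon}=\alpha .
$$

Finally, $(\log\Phi)'(x)\ge|x|$ for $x<0$. So $t_\varepsilon\le\log(1/\alpha)/|\Phi^{-1}(\sqrt\varepsilon)|$ when $\varepsilon<1/4$, and this tends to zero. ∎

*Proof of Theorem 4.5.* **Step 1: limits along subsequences.** Take a sequence of problems with $n\to\infty$, and fix $i\ne j$. After passing to a subsequence, $\Sigma\to\Sigma_\infty$ and $\sqrt n(D_s-D_j)\to\nu_s\in[-\infty,\infty]$ for each $s\neq j$.

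The centred kernels are uniformly bounded. Hence the degenerate part of each Hoeffding decomposition is $O_P(1/n)$, Lindeberg's theorem applies to the linear parts, and $\hat\Sigma-\Sigma\to0$ in probability. Thus $y$ converges in distribution, in $[-\infty,\infty]^{l-1}$, to a vector $Y$ equal to $\nu$ plus a centred Gaussian vector.

Suppose that $\Sigma_\infty$ is positive definite. Then $\mathbb P(Y_s=0)=0$ for all $s$, so $\mathbb P(\hat J=j)\to\mathbb P(Y>0)$. This limit is zero if some $\nu_s=-\infty$. Otherwise there are two cases.

- Suppose that $\nu_i$ is finite. Expression (1) is continuous wherever $y\in(0,\infty]^{l-1}$, $y_i<\infty$ and $\gamma_i>0$, and infinite coordinates do not contribute to it. So, given $\hat J=j$, the statistic $p_i^G$ converges in distribution to the exact Gaussian p-value for the finite coordinates of $Y$. This limit has no atoms, and is stochastically at least uniform if $\nu_i\le0$.
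- Suppose that $\nu_i=\infty$. The numerator of (1) is at most $1/y_i$. The denominator is at least $\int_0^{\rho_-}e^{-u^2\gamma_i/2}du$, which is bounded away from zero in probability. So $p_i^G\to0$ in probability given $\hat J=j$.

**Step 2: an additive bound.** For $\kappa>0$, let $\varepsilon_n(\kappa)$ be the supremum of

$$
\mathbb P\big(\hat J=j,\ p_i^G\le\beta,\ \lambda_{\min}(\hat\Sigma)\ge\kappa\big)-\beta\,\mathbb P(\hat J=j)
$$

over $\beta\in[0,1]$, all problems with the given $l$ and $B$, and all $i\ne j$ with $D_i\le D_j$. It is nonnegative, as $\beta=0$ shows.

We claim that $\varepsilon_n(\kappa)\to0$. Otherwise, take a sequence of near-maximizers whose values are bounded away from zero. Pass to a subsequence as in Step 1, along which $i,j$ are fixed and $\beta$ converges. If $\lambda_{\min}(\Sigma_\infty)<\kappa$, the first probability tends to zero. If not, Step 1 applies with $\nu_i\le0$, and the limit superior of the difference is at most zero. Either case is a contradiction.

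Choose $\kappa_n\downarrow0$ so slowly that $\varepsilon_n:=\varepsilon_n(\kappa_n)+1/n\to0$.

**Step 3: the test.** If $\varepsilon_n\ge\alpha^2$, reject nothing. Otherwise, with $r$ as in (2), declare $i\neq\hat J$ worse when

$$
p_i^G\le\alpha-\sqrt{\varepsilon_n},\qquad\lambda_{\min}(\hat\Sigma)\ge\kappa_n,\qquad c_nr\ge t_{\varepsilon_n}. \tag{6}
$$

Part 1 follows from Step 2 and Lemma 4.4.

For part 2, it suffices to argue along subsequences as in Step 1, now with $\Sigma_\infty$ positive definite. The second condition in (6) holds with probability tending to one.

Each difference $\sqrt n(\hat D_s-\hat D_j)$, after centring, has a nondegenerate normal limit. Hence $\mathbb P(\sqrt n\hat\Delta\le u_n)\to0$ for every sequence $u_n\to0$. Since $t_{\varepsilon_n}\to0$, the third condition in (6) also holds with probability tending to one.

Finally, Step 1 shows that $\mathbb P(\hat J=j,\ \alpha-\sqrt{\varepsilon_n}<p_i^G\le\alpha)\to0$. A union bound over $i$ and $j$ completes the proof. ∎

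## E The three-model examples

Let $k$ be a Gaussian kernel on $\mathbb R^2$. Let $P_1,P_2,P_3$ be point masses at the vertices $m_1,m_2,m_3$ of an equilateral triangle centred at the origin. For data points $x_1,\dots,x_n$, the MMD estimators satisfy

$$
\hat D_s-\hat D_1=\frac1n\sum_aG_s(x_a),\qquad G_s(x)=2k(m_1,x)-2k(m_s,x).
$$

The map $(G_2,G_3)$ vanishes at the origin. The gradients of its components there are nonzero multiples of $m_1-m_2$ and $m_1-m_3$, which are linearly independent. Its image therefore contains $[-\lambda,\lambda]^2$ for some $\lambda>0$.

Consequently, any finitely supported law of a pair $(f,g)\in[-1,1]^2$ can be realized by a choice of $R$, in such a way that

$$
\hat D_2-\hat D_1=\lambda\bar f,\qquad\hat D_3-\hat D_1=\lambda\bar g,\qquad\{\hat J=1\}=\{\bar f>0,\ \bar g>0\}.
$$

Here bars denote sample means.

*Proof of Proposition 4.3.* Let $g\in\{-1,1\}$ have mean $-a$, and put $f=(g+b)/2$. Write $\mathbb P_a$ for the law of the sample, and $K=n\bar g$. Then $E=\{\hat J=1\}=\{K>0\}$, and $n\hat\Delta\ge\lambda K/2$ on $E$. Also $D_2-D_1=\lambda(b-a)/2$, so $\mathbb P_b$ satisfies the null hypothesis. Taking $a=(1-\eta)b$ gives part 1.

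For attainable $u>0$,

$$
\frac{\mathbb P_a(K=u+2)}{\mathbb P_a(K=u)}=\frac{n-u}{n+u+2}\cdot\frac{1-a}{1+a}.
$$

This ratio is at most $1-a$. Comparison with a geometric law gives $\mathbb E_a[K\mid E]\le2/a\le4/b$.

For $u\le1/b$, the ratio is at least $1-2(u+1)/n-2a\ge1-5b$. So each of the first $\lfloor1/(2b)\rfloor$ attainable positive values has probability at least a constant multiple of that of the first value, which is the most likely one. Every value therefore has conditional probability $O(b)$. This proves part 2.

Let $\theta=\operatorname{artanh}b-\operatorname{artanh}a\le\eta b/(1-b^2)$. The likelihood ratio of the whole sample, given $E$, is

$$
\frac{d\mathbb P_b(\cdot\mid E)}{d\mathbb P_a(\cdot\mid E)}=\frac{e^{-\theta K}}{\mathbb E_a[e^{-\theta K}\mid E]}\ge1-\theta K .
$$

The total variation distance between the two conditional laws is thus at most $\theta\,\mathbb E_a[K\mid E]\le5\eta$. This proves part 3. ∎

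*Proof of Proposition 5.1.* Let $g$ take the values $-1,0,1$ with probabilities $9/16,\,6/16,\,1/16$, and put $f=\mathbf 1\{g=0\}-3/8$. Then $\mathbb Ef=0$, so $D_2=D_1$.

Among laws on $\{-1,0,1\}$ with nonnegative mean, the unique minimizer of relative entropy with respect to the law of $g$ is its tilt by $3^g$, namely $(1/4,1/2,1/4)$. By Sanov's theorem, the empirical frequencies given $\bar g>0$ converge in probability to this law. Hence $\bar f\to1/8$ in probability given $\bar g>0$, and therefore also given $\hat J=1$.

Here $\gamma_3$ is a positive multiple of the sample covariance of $f$ and $g$. Since $g\,\mathbf 1\{g=0\}=0$, this covariance equals $-(\bar f+3/8)\,\bar g$, which is negative on $\{\hat J=1\}$. The third model therefore imposes no lower truncation, and $\rho_-=y_2/\gamma_2$ in (1). Replacing $\rho_+$ by $\infty$ can only increase the p-value, so

$$
p_2^G\le2\,\Phi\big(-y_2/\sqrt{\gamma_2}\big).
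$$

Given $\hat J=1$, the variance $\gamma_2$ is positive and bounded, and $y_2=\lambda\sqrt n\,\bar f\to\infty$ in probability. So $p_2^G\to0$ in conditional probability. ∎
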